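# Moving Price Levels for Online Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online auctions derived from expert advice randomize over a predetermined set of price levels. With $N$ levels and bids in $[l,h]$, their competitive ratio is at most $(l/h)^{1/N}$. We ask how much $N$ levels can earn if they may be moved after every bid. We show that the optimal ratio $c_N$ is given by Erlang's formula: it is the load at which a customer of an M/D/1 queue waits more than $N-1$ service times with probability $l/h$. For wide ranges this is better than predetermined levels by a factor tending to $(N!)^{1/N}$. For fixed $N\ge3$, the least additive loss at ratio $(1-\epsilon)c_N$ is of order $\epsilon^{-1/2}$ up to a logarithmic factor, in place of the usual $\epsilon^{-1}$. We also show that the optimal ratio with $k$ random bits is exactly $(l/h)^{2^{-k}}$.

## 1 Introduction

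Online auctions for digital goods were introduced by Bar-Yossef, Hildrum and Wu [1]. Bidders come one after another, and each receives a copy if the bid reaches a price chosen from the earlier bids. We assume that the bids lie in a known range $[l,h]$ with $0<l<h$. Our subject is the number of different prices that the auctioneer has to keep on offer at one time.

**Definition 1 (Auction with $N$ moving levels).** *In each round $t=1,\dots,T$:*

1. *The auctioneer computes $N$ levels in $[l,h]$, not necessarily distinct, and a distribution $p_t$ on them. Both are functions of $m_1,\dots,m_{t-1}$.*
2. *A bid $m_t\in[l,h]$ arrives.*
3. *A price is drawn from $p_t$, and it is collected if it is at most $m_t$.*

Let $G_T$ be the total profit, and let OPT be the profit of the best fixed price. The auction has *ratio* $c$ with *additive loss* $A$ if $E[G_T]\ge c\,\mathrm{OPT}-A$ on every bid sequence. The *optimal ratio* is the supremum of the ratios that are possible with finite loss.

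A distribution on $N$ levels is equivalent to a menu of $N$ quality grades (see [6, Lemma 3.1]). So the model also describes a deterministic seller who displays $N$ versions of a product and revises them after each customer.

Earlier auctions fix a geometric set $B$ of levels in advance and treat each level as an expert. Blum, Kumar, Rudra and Wu [3] use Hedge, and Blum and Hartline [2] use hallucinated gains. Harada, Takimoto and Maruoka [12] apply Vovk's Aggregating Strategy [14]. With $N$ levels and $\rho=(h/l)^{1/N}$, their algorithm, the AAA, satisfies

$$E[G_T]\ge c(\alpha,B)\left(\frac{\mathrm{OPT}}{\rho}-\log_\alpha N\right),$$

and they compute $c(\alpha,B)$ for every $B$. The factor $1/\rho$ is unavoidable with predetermined levels. One level must equal $l$, and then the levels cut $[l,h]$ into $N$ gaps. Some gap spans a factor of at least $\rho$, and all bids may lie just below its top.

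In this paper we determine what happens when the levels move. The optimal ratio is the unique root $c_N\in(0,1)$ of

$$(1-c)\sum_{j=0}^{N-1}\frac{\bigl(c(j-N+1)\bigr)^j}{j!}\,e^{c(N-1-j)}=1-\frac lh .\tag{1}$$

For example, $(1-c_2)e^{c_2}=1-l/h$. An efficient variant of the AAA approaches this ratio (Theorem 1), and no auction exceeds it (Theorem 2). For wide ranges $c_N\sim(N!\,l/h)^{1/N}$. For large $N$, moving the levels is asymptotically as good as doubling their number.

We then study the additive loss. With no limit on the levels, ratio $1-\epsilon$ requires a loss of order at least $1/\epsilon$ (see [4]). For fixed $N\ge3$, we show that the least loss at ratio $(1-\epsilon)c_N$ is $\Omega(\epsilon^{-1/2})$ and $O(\epsilon^{-1/2}\log(1/\epsilon))$ (Theorem 3). Finally, if the moving levels must be equally likely, the optimal ratio returns to exactly $1/\rho$ (Theorem 4). This gives the optimal ratio for every number of random bits. Results of that kind for line search and paging appear in [17,18].

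The closest work on small menus is of two kinds. Wang [15] and van Eck, Kleer and van Leeuwaarden [7] optimize one static menu for a buyer whose distribution is partly known. Dai, Lin and Slivkins [6] and Zuo [16] use menus of two or three options to improve the regret of posted prices [13] against adversarial bids. There the menu is random and the bid cannot depend on the draw, so a single option already gives a ratio arbitrarily close to one. In our model the current menu is known to the adversary, as is the learner's prediction in [12,14].

## 2 A Delay Equation and Erlang's Formula

From now on we scale the bids so that $l=1$, and we write $a=1/h$ and $L=N-1$.

Call an increasing bijection $P$ of $[0,\infty)$ *admissible* if $P$ and $P^{-1}$ are Lipschitz and $P(1)>1$. Our levels will be read off the solution of

$$y(s)=1\quad(s<0),\qquad P(y(s))=\int_{s-1}^s y(w)\,dw\quad(s\ge0).\tag{2}$$

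**Lemma 1.** *For admissible $P$, equation (2) has a unique solution that is continuous on $[0,\infty)$. It is positive and strictly decreasing there, and $y(0)<1$. Let $\tilde y$ be the solution for another admissible $\tilde P$. If $\tilde P\ge P$, then $\tilde y\le y$. In all cases,*

$$|\tilde y(s)-y(s)|\le e^{s\,\mathrm{Lip}(P^{-1})}\max_{[0,1]}|\tilde P^{-1}-P^{-1}|\qquad(s\ge0).$$

*Proof.* The equation $y(s)=P^{-1}(\int_{s-1}^s y)$ is a Volterra equation with a Lipschitz nonlinearity. So Picard iteration converges to its unique solution on bounded intervals. The iteration is monotone in $y$ and in $P^{-1}$, which gives the comparison.

We have $y(0)=P^{-1}(1)\in(0,1)$. At a first zero of $y$, the integral in (2) would be positive, so $y>0$. The right derivative of $P(y(s))$ is $y(s)-y(s-1)$, which is negative at $0$. If it first became nonnegative at $s$, then $y$ would be strictly decreasing on $[0,s]$, giving $y(s)<y(s-1)$. Hence it stays negative. The last bound is Gronwall's inequality. □

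For $P(u)=u/c$ with $0<c<1$, denote the solution by $y_c$. It satisfies $y_c(0)=c$ and $y_c'(s)=c(y_c(s)-y_c(s-1))$. Termwise differentiation verifies that

$$y_c(s)=1-(1-c)\sum_{j=0}^{\lfloor s\rfloor}\frac{(c(j-s))^j}{j!}e^{c(s-j)} .$$

This is Erlang's formula [8] for the tail of the waiting time in a queue with Poisson arrivals of rate $c$ and unit service time.

By Lemma 1, $y_c(L)/c=\int_{L-1}^L y_c$ is positive and nondecreasing in $c$. So $y_c(L)$ is strictly increasing in $c$, and the formula shows that it runs continuously from $0$ to $1$. Thus (1), which says $y_c(L)=a$, has a unique root.

In Sections 3–6 we write $c=c_N$, $\lambda=1/c$ and $y=y_c$. The function $y$ is smooth on each interval $[j-1,j]$ with $j\ge1$. On $[0,L]$, the function

$$q(s)=-y'(s)=c\,(y(s-1)-y(s))$$

lies between two positive constants.

## 3 The Game with Moving Price Levels

A *level set* $B$ is a list $1=b_0\le b_1\le\dots\le b_L\le h$. Put $b_N=\infty$ and $u_j=1/b_j$. For $u\in[a,1]$, let $U_B(u)=\min\{u_j:u_j\ge u\}$.

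A finite measure $v$ on prices has the reward function $g_v(m)=\int_{[1,m]}b\,v(db)$. Thus $E[G_T]=\sum_t g_{p_t}(m_t)$. We extend every function $d$ on $[1,h]$ by $0$ on the left and by $d(h)$ on the right. Then the total mass of $v$ is $\int_1^\infty g_v(m)m^{-2}dm$.

Define the *cost* of $d$ on $B$ by

$$K(B,d)=\sum_{j=1}^N(u_{j-1}-u_j)\,d(b_j-),$$

where $d(b-)$ is the left limit. For a point mass the sum telescopes, and by linearity

$$K(B,g_v)=\int b\,U_B(1/b)\,v(db).\tag{3}$$

The next lemma is the prediction rule of [12, Theorem 2], stated for a general target.

**Lemma 2.** *Let $d\ge0$ be nondecreasing, and let $K(B,d)\le\Lambda$ with $\Lambda>0$. Then some distribution $p$ on $B$ satisfies $\Lambda g_p\ge d$.*

*Proof.* Give $b_j$ the probability $(d(b_{j+1}-)-d(b_j-))/(\Lambda b_j)$. These numbers sum to $K(B,d)/\Lambda$, and we put the remainder on $b_0$. For $b_j\le m<b_{j+1}$ we get $\Lambda g_p(m)\ge d(b_{j+1}-)\ge d(m)$. □

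To find a level set of small cost we average over a shift, a standard device in online bidding [5].

**Lemma 3.** *Let $\tilde y$ solve (2) for an admissible $P$, and suppose that $\tilde y(L)=a$. Let $\theta$ be uniform on $[0,1)$, and define $B$ by $u_j=\tilde y(j-1+\theta)$ for $0\le j\le L$. Then*

$$E[U_B(u)]=\min\{1,P(u)\}\qquad(a\le u\le1).$$

*Proof.* If $u>\tilde y(0)$, both sides equal $1$. Otherwise $u=\tilde y(s)$ for some $s\in[0,L]$. Then $U_B(u)=\tilde y(s')$, where $s'$ is the largest of the points $j-1+\theta$ that does not exceed $s$. This point is uniform on $(s-1,s]$, so (2) gives the claim. □

Let $B_\theta$ denote this level set when $\tilde y=y$. By (3), every price distribution $v$ satisfies

$$E_\theta[K(B_\theta,g_v)]\le\lambda,\quad\text{with equality if $v$ is supported on }[\lambda,h].\tag{4}$$

By Lemma 2, every price distribution can therefore be replaced by one on $N$ levels that earns at least the fraction $c_N$ of its reward on every bid.

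## 4 The Aggregating Algorithm with Moving Levels

Fix $0<\epsilon<1$ and let $\alpha=(1+\epsilon)^{1/h}$. The experts are the powers $x_1,\dots,x_M$ of $1+\epsilon/2$ that lie in $[1,h]$. Let $R_{i,t}$ be the profit of price $x_i$ on the first $t$ bids, and let $v_t$ be the distribution with $v_{i,t}\propto\alpha^{R_{i,t-1}}$.

In round $t$ the algorithm forms the target of the AAA,

$$d_t(m)=\log_\alpha\Bigl(1+\sum_{x_i\le m}v_{i,t}(\alpha^{x_i}-1)\Bigr).$$

It chooses $B_t$ to minimize $K(B,d_t)$ and applies Lemma 2 with $\Lambda=K(B_t,d_t)$.

The function $d_t$ is the reward function of a measure on the points $x_i$. By (3), it is enough to consider levels among these points. Each term of $K$ involves two consecutive levels, so dynamic programming finds $B_t$ in $O(NM^2)$ operations.

**Theorem 1.** *On every bid sequence, the algorithm satisfies*

$$E[G_T]\ge(1-\epsilon)c_N\,\mathrm{OPT}-\frac{c_Nh\ln M}{\epsilon}.$$

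*Proof.* By $\ln(1+z)\le z$ and the convexity of $\alpha^x$, we have $d_t\le\frac{\epsilon}{\ln(1+\epsilon)}g_{v_t}$. So (4) gives $K(B_t,d_t)\le\lambda\epsilon/\ln(1+\epsilon)$. The targets telescope:

$$\sum_t d_t(m_t)=\log_\alpha\Bigl(\frac1M\sum_i\alpha^{R_{i,T}}\Bigr)\ge\frac{\mathrm{OPT}}{1+\epsilon/2}-\frac{h\ln M}{\ln(1+\epsilon)}.$$

The result follows from Lemma 2 and $\ln(1+\epsilon)/\epsilon\ge1-\epsilon/2$. □

The seller only needs to see which version was bought. To see this, replace $m_t$ by the largest $x_i$ that buys the same version. The seller's profit is unchanged, and no expert's reward decreases. So the bound still holds.

## 5 The Optimality of the Competitive Ratio

We construct a mixture of fixed prices that is expensive on every level set. It is obtained by running $y$ backwards.

**Lemma 4.** *There is a distribution $v^*$ on $[\lambda,h]$ whose reward function $g^*$ satisfies $K(B,g^*)\ge\lambda$ for every level set $B$. Equality holds for every $B_\theta$.*

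*Proof.* For $N=1$, take the point mass at $h$. Let $N\ge2$, and put

$$f(s)=y(L-s)-a\qquad(s\ge0).$$

On $[0,L]$ this function increases continuously from $0$ to $c-a$, and it equals $1-a$ for $s>L$. At non-integer $s\in(0,L)$,

$$f'(s)=q(L-s)=c\,(f(s+1)-f(s)).\tag{5}$$

Define $d^*=0$ on $[1,\lambda]$, $d^*(1/y(s))=f(s)$ for $0\le s<L$, and $d^*(h)=1-a$. This function is nondecreasing and right-continuous. So it is the reward function of a finite nonzero measure on $[\lambda,h]$, and we let $v^*$ be the normalization of that measure. By (4), it suffices to show that every $B_\theta$ minimizes $K(B,d^*)$.

By (3), raising to $\lambda$ all levels $b_j<\lambda$ with $j\ge1$ does not increase the cost. We may thus assume $u_j=y(s_j)$, where $s_0=-1$ and $0\le s_1\le\dots\le s_L\le L$.

Let $\nu$ be the measure with $\nu((r,s])=y(r)-y(s)$. It has an atom $1-c$ at $0$, density $q$ on $(0,\infty)$, and no mass on the negative axis, where we set $q=0$. Put

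$$I(r,s)=\int_{(r,s]}\bigl(f(s)-f(w+1)\bigr)\,\nu(dw).$$

Since $K(B,d^*)=\sum_{j=1}^L f(s_j)\nu((s_{j-1},s_j])+(1-a)y(s_L)$, we have

$$K(B,d^*)=K_0+\sum_{j=1}^L I(s_{j-1},s_j)+\int_{(s_L,L]}\bigl(1-a-f(w+1)\bigr)\,\nu(dw),\tag{6}$$

where $K_0=a(1-a)+\int_{[0,L]}f(w+1)\,\nu(dw)$ does not depend on $B$.

The last integral in (6) is nonnegative, and it vanishes when $s_L\ge L-1$. The integrand of $I(r,s)$ is nonnegative for $w\le s-1$ and nonpositive for $w>s-1$. Hence $I(r,s)\ge J(s)$, where

$$J(s)=I(s-1,s)=f(s)\bigl(y(s-1)-y(s)\bigr)-\int_{(s-1,s]}f(w+1)\,\nu(dw).$$

We claim that $J$ is constant on $[0,L]$. It is continuous, because the atom leaves the interval at $s=1$, where its integrand $f(s)-f(1)$ vanishes. At non-integer $s$,

$$\begin{aligned}J'(s)&=f'(s)q(s)/c+f(s)\bigl(q(s)-q(s-1)\bigr)-f(s+1)q(s)+f(s)q(s-1)\\&=q(s)\bigl(f'(s)/c+f(s)-f(s+1)\bigr)=0\end{aligned}$$

by (5). Thus $K(B,d^*)\ge K_0+LJ$. Equality holds when $s_j=j-1+\theta$ for $1\le j\le L$, since $I(-1,\theta)=I(\theta-1,\theta)$. □

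The constancy of $J$ is an instance of the classical pairing between a delay equation and its adjoint [11].

The bids in the next proof follow the equal-revenue distribution [10] on the current levels, which is the vector $\boldsymbol r$ of [12, Theorem 3]. As in the static analysis of [7], each bid is pushed up against the next level.

**Theorem 2.** *No auction with $N$ moving levels has a ratio greater than $c_N$. Hence the optimal ratio is $c_N$.*

*Proof.* We generate the bids at random. If $1$ is not a current level, call the round *idle* and bid $1$. The auction earns nothing.

Otherwise call the round *active*, and let $B$ be its level set. Draw $j\in\{1,\dots,N\}$ with probability $u_{j-1}-u_j$. Bid $h$ if $j=N$, and otherwise bid a point of $[b_{j-1},b_j)$ close to $b_j$. Level $b_i$ sells with probability $u_i$, so the expected profit is exactly $1$. Given a small $\iota>0$, we take the points so close that

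$$E[g^*(m_t)\mid\text{past}]\ge K(B,g^*)-\iota\ge\lambda-\iota.$$

Since $\mathrm{OPT}\ge\sum_t g^*(m_t)$, we obtain $E[G_T]\le E[\mathrm{OPT}]/(\lambda-\iota)$, with expectations also over the bids. Moreover $\mathrm{OPT}\ge T$. Letting $T\to\infty$ and then $\iota\to0$ proves the theorem. □

This adversary looks only at the levels. The bound therefore also holds for randomly chosen levels, provided they are announced before the bid is made.

## 6 The Additive Loss

Let $A(\epsilon)$ be the infimum of the additive losses possible at ratio $(1-\epsilon)c_N$. In this section $C$ denotes a positive constant that depends only on $N$ and $h$ and may change from line to line.

**Theorem 3.** *For $N\ge3$ and all sufficiently small $\epsilon>0$,*

$$\epsilon^{-1/2}/C\le A(\epsilon)\le C\epsilon^{-1/2}\ln(1/\epsilon).$$

*The upper bound also holds for $N=2$.*

The worst bids follow the levels, so the auctioneer can steer them and undo their random fluctuations. We show that a drift of size $\gamma$ costs order $\gamma^2$ per round. Write $e(B)=K(B,g^*)-\lambda\ge0$ for the excess cost. By its construction, $v^*$ consists of an atom at $h$ and a density on $(\lambda,h)$ that lies between $1/C$ and $C$.

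### 6.1 The Lower Bound

Let $N\ge3$. Define

$$\phi(1/y(s))=\frac{\sin\pi s}{y(s-1)-y(s)}\qquad(0\le s\le2),$$

and let $\phi=0$ elsewhere. The denominator is bounded below, and it jumps only where the numerator vanishes. So $\phi$ is Lipschitz, and it vanishes on $[1,\lambda]$ and at $h$. Hence $\phi=g_w$ and $\phi^2=g_{w'}$ for signed measures with $|w|,|w'|\le Cv^*$.

For every $\theta$ we have $K(B_\theta,\phi)=\sin\pi\theta+\sin\pi(1+\theta)=0$. By (3) and Lemma 3, the total mass of $w$ is therefore $0$. The total mass of $w'$ is $\sigma=\int_1^\infty\phi(m)^2m^{-2}dm>0$.

**Lemma 5.** *Every level set satisfies $K(B,\phi)^2\le Ce(B)$.*

*Proof.* Let $B'$ result from raising the levels $b_j<\lambda$ with $j\ge1$ to $\lambda$. By (3) and $|w|\le Cv^*$, we have $|K(B,\phi)-K(B',\phi)|\le C(e(B)-e(B'))$. Since $e$ is bounded, it suffices to treat $B=B'$. We use the points $s_j$ from Lemma 4.

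For $2\le j\le L$, put $\Delta_j=|s_j-s_{j-1}-1|$. The difference $I(s_{j-1},s_j)-J$ is the $\nu$-integral of $|f(s_j)-f(\cdot+1)|$ over the interval between $s_{j-1}$ and $s_j-1$, closed on the right. Consider the half of this interval next to $s_{j-1}$. It lies in $[0,L]$ or contains the atom, so its measure is at least $\Delta_j/C$. On it the integrand is at least $\Delta_j/C$, by (5) and the jump of $f$ at $L$. Thus (6) gives $\Delta_j^2\le Ce(B)$.

Put $\theta=\min\{s_1,1\}$. As $s_L\le L$, it follows that $|s_j-(j-1+\theta)|\le C\sqrt{e(B)}$ for $1\le j\le L$. Now $K(B,\phi)$ is Lipschitz in $(s_1,\dots,s_L)$. It vanishes at $s_j=j-1+\theta$ for $\theta<1$, and by continuity for $\theta=1$. □

*Proof of the lower bound in Theorem 3.* Take an auction with ratio $(1-\epsilon)c$ and loss $A\ge0$. Run the adversary of Theorem 2, with the conditional means of $g^*(m_t)$ and $\phi(m_t)$ within $\epsilon$ of $K(B_t,g^*)$ and $K(B_t,\phi)$. Every run of idle rounds is finite, since OPT grows without bound during an infinite run. Also $g^*(1)=\phi(1)=0$. So we let $t$ count active rounds only.

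Let $R_t(b)$ be the profit of price $b$ at that time, and let $\mathrm{OPT}_t=\max_bR_t(b)\ge t$. Put

$$D_t=\int(\mathrm{OPT}_t-R_t)\,dv^*,\qquad X_t=\sum_{i\le t}\phi(m_i),\qquad Q_t=\sum_{i\le t}\phi(m_i)^2 .$$

Since $X_t=\int R_t\,dw$ and $Q_t=\int R_t\,dw'$, we have

$$|X_t|\le CD_t,\qquad Q_t\ge\sigma t-CD_t.\tag{7}$$

At a bounded stopping time $\tau$, the expected profit is $E\tau$. The guarantee gives $E\,\mathrm{OPT}_\tau\le(\lambda+C\epsilon)E\tau+CA$. Subtracting $E\sum_{t\le\tau}g^*(m_t)$ yields

$$ED_\tau+E\sum_{t\le\tau}e(B_t)\le C(A+\epsilon E\tau).\tag{8}$$

Let $x=\eta/\sqrt\epsilon$ for a small constant $\eta$, and take $\epsilon$ so small that $x\ge1$ and $2x\epsilon\le\sigma/4$. Let $\tau$ be the first time that $|X_t|\ge x$, truncated at $T$. Then $|X_\tau|\le Cx$. Expanding the square and using Lemma 5,

$$Cx^2\ge EX_\tau^2\ge EQ_\tau-2x\,E\sum_{t\le\tau}\bigl(\sqrt{Ce(B_t)}+\epsilon\bigr).$$

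We have $2x\sqrt{Ce}\le\sigma/4+4Cx^2e/\sigma$. So (7) and (8) give

$$Cx^2\ge\frac\sigma2E\tau-Cx^2(A+\epsilon E\tau).$$

For small $\eta$ this implies $E\tau\le Cx^2(1+A)$, uniformly in $T$. For large $T$, Markov's inequality gives $|X_\tau|\ge x$ with probability at least $1/2$. By (7) and (8) again, $x\le C\,ED_\tau\le C(1+A)$. □

### 6.2 The Upper Bound

Let $N\ge2$. For a function $\xi$ on $[a,1]$, write $\langle\xi\rangle=\int b\,\xi(1/b)\,v^*(db)$.

**Lemma 6.** *Let $\gamma$ be sufficiently small, and let $\xi$ be $\frac14$-Lipschitz on $[a,1]$ with $|\xi|\le\gamma$. There are a number $\kappa$ and a random level set $B$ such that:*

1. *$E[U_B(u)]\le\kappa u+\xi(u)$ for all $u\in[a,1]$;*
2. *each of $u_1,\dots,u_L$ has a density bounded by $C$;*
3. *$\kappa\le\lambda-\langle\xi\rangle+C\gamma^2$.*

*Proof.* Extend $\xi$ linearly on $[0,a]$ with $\xi(0)=0$, and as a constant beyond $1$. Then $|\xi(u)|\le\gamma u/a$. For $|\kappa-\lambda|\le\gamma/a$, the function $P(u)=\kappa u+\xi(u)$ is admissible, with slopes between $1/2$ and $C$. At the two extreme values of $\kappa$, it lies below and above $\lambda u$, respectively.

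By Lemma 1 and the intermediate value theorem, some such $\kappa$ gives a solution with $\tilde y(L)=a$. Moreover $|\tilde y-y|\le C\gamma$ on $[0,L]$. Let $B=\tilde B_\theta$ be the level set of Lemma 3, which gives part 1. The right derivative of $P(\tilde y(s))$ is $\tilde y(s)-\tilde y(s-1)\le-1/C$ on $[0,L]$. So $\tilde y$ decreases at rate at least $1/C$, which gives part 2.

For $b\ge\lambda$, the value $P(1/b)$ exceeds $1$ by at most $C\gamma$, and only if $b\le\lambda+C\gamma$. These prices have $v^*$-measure at most $C\gamma$. Hence (3) and Lemma 3 give

$$\lambda+E[e(\tilde B_\theta)]\ge\kappa+\langle\xi\rangle-C\gamma^2 .$$

As a function of $(u_1,\dots,u_L)$, the excess $e$ is Lipschitz. It has bounded second derivatives on the box $y(j)<u_j<y(j-1)$, $1\le j\le L$. For $0<\theta<1$, the point $B_\theta$ is an interior minimum with value $0$, and $\tilde B_\theta$ is within $C\gamma$ of it.

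If $C\gamma<\theta<1-C\gamma$, then $\tilde B_\theta$ lies in the box, so $e(\tilde B_\theta)\le C\gamma^2$. For the other $\theta$ we have $e(\tilde B_\theta)\le C\gamma$. Thus $E[e(\tilde B_\theta)]\le C\gamma^2$, which proves part 3. □

Now take a small $\delta$ such that $(1-a)/\delta$ is an integer. We use only prices $1/u$ with $u$ in the grid $\{a,a+\delta,\dots,1\}$. Consider the following auxiliary process. In each round a player selects a level set on the grid, and an index $j$ is drawn with probability $u_{j-1}-u_j$. Every grid point $u>u_j$ then receives the reward $1/u$. Let $R_t$ be the vector of total rewards.

**Lemma 7.** *The player has a randomized rule such that every bounded stopping time $\tau$ satisfies*

$$E[\max R_\tau]\le(\lambda+C\delta)E\tau+C\delta^{-1/2}\ln(1/\delta).$$

*Proof.* Put $\gamma=\sqrt\delta$ and $n=\lceil C_1\delta^{-1}\ln(1/\delta)\rceil$ for a large constant $C_1$. We first describe one epoch of $n^2$ rounds. Vectors on the grid are identified with their linear interpolations.

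The player keeps a vector $X_t$, starting from $X_0=0$. Call it *good* if $|X_t|\le n\gamma$ and adjacent entries differ by at most $n\delta/4$. While $X_{t-1}$ is good, the player applies Lemma 6 to $\xi_t=-X_{t-1}/n$, obtaining $\kappa_t$ and a random level set. Each $u_j$ is rounded down to the grid, which does not increase $U_B$ at grid points. For the drawn index $j$, put

$$Y_t(u)=\mathbf 1[u>u_j],\qquad Z_t=Y_t-E[Y_t\mid\text{earlier rounds}],\qquad X_t=X_{t-1}+\xi_t+Z_t .$$

Part 1 of Lemma 6 gives $Y_t(u)\le\kappa_tu+X_t(u)-X_{t-1}(u)$. So $R_t(u)\le\sum_{i\le t}\kappa_i+X_t(u)/u$. We now use part 3 and the identity $\sum_{i\le t}\xi_i=X_t-\sum_{i\le t}Z_i$. Up to and including the first bad time we have $|X_t|\le n\gamma+1$, and hence

$$\max R_t\le(\lambda+C\delta)t+Cn\gamma+\sum_{i\le t}\langle Z_i\rangle .\tag{9}$$

The last sum is a martingale. After a bad time, the player uses arbitrary levels, and we continue the recursion $X_t=(1-1/n)X_{t-1}+Z_t$ with $Z_t=0$.

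To bound the probability of a bad time, we use Freedman's inequality [9]. It says that a sum $S$ of martingale differences bounded by $1$, whose conditional variances total at most $V$, satisfies $\Pr(|S|\ge z)\le2\exp(-z^2/(2V+2z))$.

For fixed $t$ we have $X_t=\sum_{i\le t}(1-1/n)^{t-i}Z_i$, and the squared coefficients sum to at most $n$. For one entry, take $V=n$ and $z=n\gamma$. For adjacent entries, $Y_i(u+\delta)-Y_i(u)$ is an indicator. It equals $1$ only if some unrounded $u_j$ lies in $[u,u+\delta)$, which has probability at most $C\delta$ by part 2. So we take $V=Cn\delta$ and $z=n\delta/4$.

Each of these $O(n^2/\delta)$ events has probability at most $2e^{-n\delta/C}$. For large $C_1$, a bad time therefore occurs with probability at most $n^{-2}$. The rounds after it add at most $hn^2$ to $\max R$. By (9), every stopping time within the epoch satisfies $E[\max R_\tau]\le(\lambda+C\delta)E\tau+Cn\gamma$.

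Finally, restart after every epoch. The maximum is subadditive, and the expected number of epochs begun is at most $1+E\tau/n^2$. Since $n\gamma/n^2\le\delta$, summing over the epochs proves the lemma. □

*Proof of the upper bound in Theorem 3.* Write the bound of Lemma 7 as $\Lambda E\tau+A_0$. Let $z_m(u)=u^{-1}\mathbf 1[1/u\le m]$ be the reward vector of a bid $m$. The index $j$ in the auxiliary process gives the reward vector $z_{b_j-}$. Define $V_0(R)=\max R$ and

$$V_{k+1}(R)=\max\Bigl\{\max R,\ \min_B\sum_{j=1}^N(u_{j-1}-u_j)V_k(R+z_{b_j-})-\Lambda\Bigr\},$$

where $B$ ranges over the finitely many level sets on the grid. By induction, $V_k(R)$ is nondecreasing in $R$ and in $k$.

Run the rule of Lemma 7, and let $\tau\le k$ be the first time that $V_{k-t}(R+R_t)=\max(R+R_t)$. Until then $V_{k-t}(R+R_t)-\Lambda t$ is a submartingale. Hence

$$V_k(R)\le E[\max(R+R_\tau)-\Lambda\tau]\le\max R+A_0 .$$

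So $V=\lim_kV_k$ is finite and satisfies the same recursion.

In the real auction, let $R$ be the current vector of profits of the grid prices, and put $d(m)=V(R+z_m)-V(R)$. This function is nonnegative and nondecreasing. By the recursion, some $B$ has $K(B,d)\le\Lambda$. Applying Lemma 2 in every round and telescoping, we get

$$\Lambda E[G_T]\ge V(R_T)-V(0)\ge\max R_T-A_0\ge\frac{\mathrm{OPT}}{1+h\delta}-A_0 .$$

Taking $\delta$ of order $\epsilon$, with a small enough constant, completes the proof. □

We do not claim that this auction is efficient. The order of $A(\epsilon)$ for $N=2$ remains open.

## 7 Auctions with Few Random Bits

An auction that uses $k$ fair random bits in its whole run is a uniform mixture of $2^k$ deterministic auctions. Its prices may be assumed to lie in $[l,h]$. In terms of expected profit, it is thus the same as an auction with $N=2^k$ moving levels, each of probability $1/N$.

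**Theorem 4.** *With $N$ equally likely moving levels, the optimal ratio is $(l/h)^{1/N}$. In particular, the optimal ratio with $k$ random bits is $(l/h)^{2^{-k}}$.*

*Proof.* Let $\rho=h^{1/N}$, and let $v$ be any price distribution. Starting from $b_0=1$, define

$$S_j=\frac\rho N\sum_{i<j}b_i,\qquad b_j=\inf\{m\in[1,h]:g_v(m)>S_j\}\quad(1\le j<N),$$

with $b_j=h$ if the set is empty. Let $p$ be uniform on these levels. We claim that $\rho g_p\ge g_v$.

If exactly $j<N$ levels are at most $m$, then $m<b_j$, so $g_v(m)\le S_j=\rho g_p(m)$. It remains to show that $g_v(h)\le S_N$. Suppose not, and put $b_N=h$ for this argument. By right-continuity, $g_v(b_j)\ge S_j$ for $1\le j\le N$, with strict inequality for $j=N$. Therefore

$$1=\int_1^\infty\frac{g_v(m)}{m^2}\,dm>\sum_{j=1}^N\frac{S_j-S_{j-1}}{b_j}=\frac\rho N\sum_{j=1}^N\frac{b_{j-1}}{b_j}\ge1,$$

where the last step is the inequality of arithmetic and geometric means. This contradiction proves the claim. Apply it to the distributions $v_t$ of Section 4. The estimates in the proof of Theorem 1 then give the ratio $(1-\epsilon)/\rho$ with finite loss.

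Conversely, let the current levels be $b_0\le\dots\le b_{N-1}$, and now put $b_N=\infty$. Bid $\rho^j$ for the least $j$ with $b_j>\rho^j$. The auction earns at most $\frac1N\sum_{i<j}\rho^i$. The fixed prices $\rho,\dots,\rho^N$ earn $\frac1N\sum_{i=1}^j\rho^i$ on average. Hence $E[G_T]\le\mathrm{OPT}/\rho$, while $\mathrm{OPT}\ge T$. □

## 8 Comparisons of the Competitive Ratios

We finish by comparing $c_N$ with the ratio $1/\rho_N$ of predetermined levels, where $\rho_N=(h/l)^{1/N}$.

**Proposition 1.** *For fixed $N$ and $h/l\to\infty$, we have $c_N\sim(N!)^{1/N}/\rho_N$. For all $N\ge2$,*

$$\frac{\ln\rho_{N-1}}{\rho_{N-1}-1}\le c_N\le\frac{\ln\rho_N}{\rho_N-1}.$$

*Proof.* As $c\to0$, induction on $k$ in (2) gives $y_c(s)=c^k(k-s)^k/k!+O(c^{k+1})$ on $[k-1,k]$. Thus $y_c(N-1)\sim c^N/N!$, which is the first claim.

For the second, choose $\beta>0$ with $\beta/(e^\beta-1)=c_N$. The functions $e^{-\beta(s+1)}$ and $e^{-\beta s}$ satisfy the integral equation of $y$, and they enclose its initial values on $[-1,0)$. Since Picard iteration is monotone, they enclose $y$ on $[0,\infty)$. At $s=N-1$ this gives $\rho_N\le e^\beta\le\rho_{N-1}$. □

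For a fixed range and $N\to\infty$, it follows that $1-c_N\sim\ln(h/l)/(2N)$, whereas $1-1/\rho_N\sim\ln(h/l)/N$. Table 1 shows that the gain is already substantial for small $N$.

**Table 1.** The optimal ratio with moving levels, computed from (1). The ratio with predetermined levels is in parentheses.

| $h/l$ | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|
| 10 | 0.39 (0.32) | 0.59 (0.46) | 0.69 (0.56) |
| 100 | 0.14 (0.10) | 0.32 (0.22) | 0.46 (0.32) |
| 1000 | 0.044 (0.032) | 0.16 (0.10) | 0.30 (0.18) |
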